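# Learning Lindbladians From Long Evolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lindbladians describe the Markovian dynamics of open quantum systems. They can be learned efficiently when the evolution can be interrupted after a very short time, and removing this requirement has been posed as an open problem. In this paper, we study learning when no evolution may be shorter than a prescribed time $\tau$, which can be arbitrarily long compared with the time scale of the interactions. For $n$ qubits with unknown interactions of bounded degree, we show that for every fixed $\tau$, $\Theta(\varepsilon^{-2}\log n)$ experiments are necessary and sufficient to estimate all coefficients to accuracy $\varepsilon$. Product states and single-qubit measurements attain this rate. We also show that the cost must grow faster than exponentially in $\tau$: even adaptive protocols with quantum memory need $\exp(\Omega(\tau\min\{\tau,n\}))$ experiments. Our algorithm matches this exponent up to a constant factor when $\tau\ge n$. The exact growth for $1\ll\tau\ll n$ remains open.

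## 1 Introduction

A quantum system in contact with a memoryless environment evolves by a semigroup $e^{t\mathcal L}$, whose generator $\mathcal L$ is called a Lindbladian (Gorini et al., 1976; Lindblad, 1976). The generator specifies both the coherent interactions and the noise, so learning it is a basic step in characterizing a quantum device. It is also a structure learning problem, with continuous-time Bayesian networks (Nodelman et al., 2002) as its classical counterpart.

The problem is well understood when *short evolutions* are available. For small $t$ we have $e^{t\mathcal L}\approx \mathrm{id}+t\mathcal L$, and the response of the system reveals its direct interactions. Stilck França et al. (2024) estimate this derivative by polynomial interpolation. Recent algorithms handle sparse Lindbladians (Ivashkov et al., 2026; Romanov et al., 2026), local and quasi-local ones (Arad et al., 2026; Lewis et al., 2026), and arbitrary ones (Chen and Yu, 2026). Song et al. (2026) work in a fixed short-time window. To our knowledge, each of these guarantees needs evolution intervals below a threshold set by the strength of the interactions.

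However, preparation and readout take time, and an experimenter may be unable to meet such a threshold. Ivashkov et al. (2026) show that, for general sparse Lindbladians, a minimum time inversely proportional to the number of terms is optimal. They note that even under locality or bounded degree, the available guarantees can depend unfavorably on interaction strength and locality. They pose learning with experimentally accessible minimum times as an open problem, and Romanov et al. (2026) raise it again. For Hamiltonians, a small constant time resolution suffices (Bakshi et al., 2024), and long evolutions have also been studied; see Arad et al. (2026, Section 1.2) for references. Unlike unitary dynamics, dissipation can destroy information before the first measurement is allowed.

In this paper, we let the minimum time $\tau$ be arbitrary. Let $N^*$ be the number of experiments needed to learn a Lindbladian of bounded degree and unknown structure to accuracy $\varepsilon$. We prove that

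$$
\frac{c}{\varepsilon^{2}}\Big(\log n+e^{c\,\tau\min\{\tau,\,n\}}\Big)\;\le\;N^*\;\le\;\frac{\log n}{\varepsilon^{2}}\,\exp\big(C\min\{e^{C\tau},\,n\tau\}\big).
\tag{1}
$$

Thus, for this class, there is no threshold on the minimum time: every fixed $\tau$ admits the optimal dependence on $n$ and $\varepsilon$. The price is nonetheless higher than the $e^{\Theta(\tau)}$ suggested by exponential damping. It is at least $e^{\Omega(\tau^2)}$ in large systems, and it is $e^{\Theta(n\tau)}$ when $\tau\ge n$.

The upper bound uses the linear equations of motion of local observables. These equations have been used for learning from steady states (Bairey et al., 2020) and from finite-time data (Olsacher et al., 2025). Our contribution is a universal combination of long-time experiments that makes them well conditioned on sparse vectors. The lower bound comes from a chain that dephases one qubit, through one bounded coupling, at a rate proportional to the length of the chain.

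We formulate the problem and examine two simple estimators in Section 2. Section 3 presents the algorithm, and Section 4 establishes (1). Preparation errors and classical networks are treated in Section 5. All proofs are in Appendix A.

## 2 Learning Local Generators from Long Evolutions

### 2.1 Problem Formulation

A Lindbladian on $n$ qubits is a map

$$
\mathcal L(\rho)=-i[H,\rho]+\sum_j\Big(J_j\rho J_j^\dagger-\tfrac12\{J_j^\dagger J_j,\rho\}\Big),
$$

with Hermitian $H$ and arbitrary jump operators $J_j$. Its adjoint is defined by $\operatorname{tr}(O\mathcal L(\rho))=\operatorname{tr}(\mathcal L^\dagger(O)\rho)$. We have $\mathcal L^\dagger(I)=0$, and for $t\ge0$ the map $e^{t\mathcal L^\dagger}$ is a contraction in the operator norm $\|\cdot\|$.

**Assumption 2.1 (Bounded degree).** $\mathcal L=\sum_{S\in\mathcal S}\mathcal L_S$, where each $\mathcal L_S$ is a Lindbladian of diamond norm at most $1$ acting on a nonempty set $S$ of at most $k$ qubits. Each qubit belongs to at most $d$ sets in $\mathcal S$.

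The learner knows $k$ and $d$, but not $\mathcal S$. The norm bound fixes the unit of time, and we take $\tau\ge1$. We assume no geometry, detailed balance or mixing. Throughout, $C$ denotes constants that depend only on $k$ and $d$, and $c$ denotes positive absolute constants.

The letters $P,Q,R,E$ denote Pauli strings, and $|P|$ is the size of the support of $P$. There is a unique expansion

$$
\mathcal L(\rho)=\sum_{P,Q}\chi_{PQ}\,P\rho Q .
$$

The entries with $P,Q\ne I$ are the dissipative coefficients, and $-\operatorname{Im}\chi_{PI}$ is the coefficient of $P$ in the canonical Hamiltonian. An estimate is *$\varepsilon$-accurate* if $|\widehat\chi_{PQ}-\chi_{PQ}|\le\varepsilon$ for all $(P,Q)\ne(I,I)$.

**Definition 2.2 (Protocols with minimum time $\tau$).** A protocol makes a sequence of calls, each of which applies $e^{t\mathcal L}$ to $n$ of its qubits for some $t\ge\tau$. It may use classical randomness and quantum memory, apply arbitrary operations and finite-outcome measurements between calls, and choose $t$ adaptively. We write $N^*=N^*(n,\tau,\varepsilon)$ for the least number of calls with which some protocol is $\varepsilon$-accurate with probability at least $2/3$, for every $\mathcal L$ satisfying Assumption 2.1.

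Our algorithm needs only *randomized Pauli experiments* (Huang et al., 2020; Stilck França et al., 2024). Each qubit is prepared independently in one of the six Pauli eigenstates, chosen uniformly. The system evolves for time $t$, and each qubit is measured in an independent uniformly random Pauli basis.

Let $x_P$ be $3^{|P|}$ times the product of the prepared signs on the support of $P$ if the preparation bases agree with $P$ there, and zero otherwise. Define $y_Q$ in the same way from the measurements. The prepared state $\rho$ satisfies $\mathbb E[x_P\rho]=P/2^n$, and $\mathbb E[y_Q\mid\rho,t]=\operatorname{tr}(Qe^{t\mathcal L}\rho)$. Hence, writing $\langle A,B\rangle=2^{-n}\operatorname{tr}(AB)$,

$$
\mathbb E[x_Py_Q\mid t]=\langle P,e^{t\mathcal L^\dagger}Q\rangle .
\tag{2}
$$

The derivative of (2) at zero, $\Theta_{PQ}=\langle P,\mathcal L^\dagger Q\rangle$, is our intermediate target. Let $\mathcal P$ and $\mathcal Q$ be the sets of strings of weight at most $2k$ and $k$, respectively, and put $s=kd4^k$. We regard $\Theta$ as a real $\mathcal P\times\mathcal Q$ matrix, and write $|\cdot|_{\max}$ for the largest absolute entry of a matrix.

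**Lemma 2.3.** *For $Q\in\mathcal Q$, we have $\mathcal L^\dagger Q=\sum_{P\in\mathcal P}\Theta_{PQ}P$. Each column of $\Theta$ has at most $s$ nonzero entries and $\ell_1$ norm at most $s$.*

### 2.2 Failure of Simple Estimators

At long times, (2) mixes direct interactions with effects that have passed through other qubits. One might try to separate them by taking a logarithm of the channel at a fixed time, or by extrapolating (2) linearly to its derivative at zero. The next lemma shows the limits of both ideas.

**Lemma 2.4.**

*(i) For $h\ge2\pi$, the generators $0$ and $-i[(\pi/h)Z_1,\cdot]$ satisfy Assumption 2.1 and give the same channel at every multiple of $h$.*

*(ii) Let $\mu_1,\mu_2,\ldots$ be finite signed measures on $[\tau,\infty)$. Suppose that $\int\langle X_1,e^{t\mathcal L^\dagger}X_1\rangle\,d\mu_j(t)\to\Theta_{X_1X_1}$ for every $\mathcal L$ satisfying Assumption 2.1. Then the total variation of $\mu_j$ tends to infinity.*

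By (i), the evolution times cannot be confined to a coarse grid. By (ii), the weights of an extrapolation diverge as its bias vanishes, which amplifies the sampling noise. To obtain the rate $\varepsilon^{-2}$, we extrapolate only to a constant accuracy and remove the remaining bias by another method.

## 3 Incorporating Long Evolutions into Lindbladian Learning

### 3.1 Filters

In the algorithm, the time $t$ is uniform on $[\tau,2\tau]$.

**Definition 3.1 (Filter).** Let $w:[\tau,2\tau]\to\mathbb R$ be continuously differentiable with $w(\tau)=w(2\tau)=0$, and let $\Phi=\mathbb E[w(t)e^{t\mathcal L^\dagger}]$. We call $w$ a *filter of size $M$* if $|w|,|w'|\le M$ and

$$
\|\Phi(P)-P\|\le\frac1{32s}\qquad\text{for all }P\in\mathcal P
$$

whenever $\mathcal L$ satisfies Assumption 2.1.

A filter approximately undoes the evolution of every low-weight observable, without using any knowledge of $\mathcal L$.

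**Lemma 3.2.** *For every $\tau\ge1$, there is an explicit filter of size $M\le\exp(C\min\{e^{C\tau},n\tau\})$.*

The proof continues local observables analytically through a strip whose width does not depend on $n$. Wild and Alhambra (2023) use such a continuation forward in time to simulate Hamiltonian dynamics, and Trefethen (2020) studies its conditioning. Here it runs backward in time.

Define

$$
G_{PQ}=\mathbb E[w(t)x_Py_Q]\quad(P,Q\in\mathcal P),\qquad
B_{PQ}=-\mathbb E[w'(t)x_Py_Q]\quad(P\in\mathcal P,\ Q\in\mathcal Q).
$$

Moving the time derivative onto $w$, as in the modulating function method of Shinbrot (1957), gives the following relation.

**Lemma 3.3.** *For any filter, $B=G\Theta$ and $|G-I|_{\max}\le 1/(32s)$.*

The matrix $B$ is a biased approximation of $\Theta$. However, its bias is $(G-I)\Theta$, and $G$ can be estimated from the same experiments. Since the relation is exact, the filter need not depend on $\varepsilon$.

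### 3.2 The Algorithm

We solve $B=G\Theta$ by iterative hard thresholding (Blumensath and Davies, 2009; Maleki, 2009). Let $\mathcal T_\lambda$ set to zero every entry of modulus at most $\lambda$.

It remains to convert $\Theta$ into $\chi$. Local inversions of this kind also appear in short-time algorithms (e.g., Song et al., 2026). For a pair $(P,Q)$, let $S(P,Q)$ be the union of the two supports. When $S=S(P,Q)$ has between $1$ and $k$ elements, define

$$
\psi_{PQ}=4^{-|S|}\sum_{R:\ \operatorname{supp}R\subseteq S}\langle R,\mathcal L^\dagger(QRP)\rangle .
\tag{3}
$$

Each product $QRP$ is a string in $\mathcal Q$ times a known phase. Thus $\psi_{PQ}$ is an average of entries of $\Theta$ multiplied by phases.

**Lemma 3.4.** *We have $\psi_{PQ}=\sum_E\chi_{PE,QE}$, where $E$ ranges over the strings supported outside $S(P,Q)$, including $E=I$.*

> **Algorithm 1: Learning a Lindbladian from long evolutions**
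>
> **Input:** $\tau$, $\varepsilon$, $N$ and a filter $w$. Set $\xi=\varepsilon/(10(3s)^k)$.
>
> 1. *Filtering.* Run $N$ independent randomized Pauli experiments with $t$ uniform on $[\tau,2\tau]$. Form the sample means $\widehat G$ and $\widehat B$.
> 2. *Correction.* Set $\widehat\Theta=0$. For $r=0,\ldots,\lceil\log_4(8s/\xi)\rceil-1$, update
> $$\widehat\Theta\leftarrow\mathcal T_{2\xi+s4^{-r}}\big(\widehat\Theta+\widehat B-\widehat G\widehat\Theta\big).$$
> 3. *Conversion.* Compute $\widehat\psi$ from $\widehat\Theta$ by (3), and set $\widehat\chi=0$. For $j=k,\ldots,1$ and every pair with $|S(P,Q)|=j$, set
> $$\widehat\chi_{PQ}\leftarrow\mathcal T_{5\xi(3s)^{k-j}}\Big(\widehat\psi_{PQ}-\sum_{E\ne I}\widehat\chi_{PE,QE}\Big),$$
> where $E$ is supported outside $S(P,Q)$.
>
> **Output:** $\widehat\chi$.

**Theorem 3.5.** *Suppose $|\widehat G-I|_{\max}\le1/(8s)$ and $|\widehat B-\widehat G\Theta|_{\max}\le\xi$. Then the output of Algorithm 1 is $\varepsilon$-accurate, and $\widehat\chi_{PQ}=0$ whenever $\chi_{PQ}=0$.*

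In particular, the algorithm reports every interaction stronger than $\varepsilon$ and no absent one. It needs no lower bound on the nonzero coefficients.

## 4 The Cost of Long Evolutions

### 4.1 Sample Complexity of the Algorithm

**Theorem 4.1.** *Suppose Assumption 2.1 holds, $n\ge2$, $\tau\ge1$ and $\varepsilon,\delta\in(0,1)$. If Algorithm 1 uses the filter of Lemma 3.2 and*

$$
N\ge\exp\big(C\min\{e^{C\tau},n\tau\}\big)\,\frac{\log(n/\delta)}{\varepsilon^2},
$$

*then the conclusion of Theorem 3.5 holds with probability at least $1-\delta$. The algorithm uses $N$ evaluations of $w$ and $w'$, and $n^{O(k)}N$ further arithmetic operations.*

The experiments are non-adaptive and use no ancillas. Their total evolution time is at most $2\tau N$.

### 4.2 A Chain That Dephases a Qubit Rapidly

Damping on a single qubit suppresses a signal by a factor $e^{-\Theta(\tau)}$. We now construct a system that suppresses it much faster. A control qubit opens or closes the middle bond of a wire, which is pumped on the left and drained on the right.

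Let $m\ge2$ be even, and put

$$
g_j=\frac{2j-m-1}{m}\quad(1\le j\le m),\qquad h_j=\frac{\sqrt{j(m-j)}}{m}\quad(1\le j<m).
$$

Take a control qubit $0$ and a row of qubits $1,\ldots,2m$, with Jordan–Wigner annihilation operators $f_p=Z_1\cdots Z_{p-1}|0\rangle\langle1|_p$. Define

$$
(a_j,b_j)=\begin{cases}(f_{2j},\ f_{2j-1}+f_{2j-1}^\dagger),& j\le m/2,\\ (f_{2j-1},\ f_{2j}+f_{2j}^\dagger),& j>m/2.\end{cases}
$$

The $a_j$ are the modes of the wire. Each $b_j$ is a Hermitian unitary that anticommutes with all $a_l$ and $a_l^\dagger$. These auxiliary modes make the jumps local on qubits, in the spirit of Verstraete and Cirac (2005). With $T_j=h_j(a_j^\dagger a_{j+1}+a_{j+1}^\dagger a_j)$, let

$$
H=\sum_{j\ne m/2}T_j+|1\rangle\langle1|_0\otimes T_{m/2},\qquad
J_j=\begin{cases}\sqrt{2|g_j|}\;b_ja_j^\dagger,& j\le m/2,\\ \sqrt{2g_j}\;b_ja_j,& j>m/2.\end{cases}
\tag{4}
$$

Let $\mathcal L^*$ be one quarter of the Lindbladian defined by (4).

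**Proposition 4.2.** *The generator $\mathcal L^*$ satisfies Assumption 2.1 with $k=d=3$. For every initial state of the qubits $1,\ldots,2m$, the following hold in its quantum jump representation.*

*(i) If qubit $0$ is in state $|0\rangle$, at most $m$ jumps ever occur.*

*(ii) If qubit $0$ is in state $|1\rangle$, the probability of at most $m$ jumps by time $t$ is at most $\exp(17m^2-mt/16)$.*

After a time of order $m$, the number of jumps therefore reveals the control qubit to the environment, except with probability $e^{-\Omega(m^2)}$. The reason is that the parameters make the one-particle generator between jumps nilpotent.

The ingredients have precedents in physics. The $h_j$ are the state transfer couplings of Christandl et al. (2004), and the nilpotent matrix is the higher-order exceptional point studied by Graefe et al. (2008). Dephasing by a controlled current is the principle of the point contact detector (Averin and Sukhorukov, 2005). Proposition 4.2 gives a finite-time bound for a bounded local Lindbladian, uniformly over initial states, as a learning lower bound requires.

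### 4.3 Lower Bounds

**Theorem 4.3.** *Let $k,d\ge3$, $n\ge5$, $\tau\ge1$ and $\varepsilon\le1/12$. Then*

$$
N^*(n,\tau,\varepsilon)\ge\frac{c}{\varepsilon^2}\Big(\log n+e^{c\,\tau\min\{\tau,n\}}\Big).
$$

The exponential term arises from generators that differ in just one single-qubit coefficient. Combining Theorems 4.1 and 4.3 gives (1), and the following consequences.

**Corollary 4.4.** *Under the conditions of Theorem 4.3, with $k$ and $d$ fixed:*

*(i) for every fixed $\tau$, $N^*$ is of order $\varepsilon^{-2}\log n$;*

*(ii) for $\tau\ge n$, $\;c\,e^{cn\tau}\le\varepsilon^2N^*\le e^{Cn\tau}$;*

*(iii) for fixed $\varepsilon$, $N^*$ is at most polynomial in $n$ if $\tau\le C^{-1}\log\log n$, and is superpolynomial if $\tau/\sqrt{\log n}\to\infty$.*

## 5 Extensions and Other Considerations

### 5.1 Imperfect State Preparation

The relation $B=G\Theta$ does not depend on the input states being correct. Small preparation errors therefore cause no bias.

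**Proposition 5.1.** *Suppose that, before the evolution, each qubit passes through a fixed unknown channel that differs from the identity by at most $1/(64ks)$ in diamond norm. Then Theorem 4.1 still holds.*

The tolerated error does not depend on $n$, $\tau$ or $\varepsilon$.

### 5.2 Classical Networks

Consider a continuous-time Bayesian network on $\{-1,1\}^n$ in which coordinate $i$ flips at rate $r_i(x)\in[0,1/2]$. Suppose that $r_i$ depends on an unknown set $S_i\ni i$ of at most $k$ coordinates, and that each coordinate lies in at most $d$ of these sets. An observation consists of a uniformly random initial state, a time $t$ uniform on $[\tau,2\tau]$, and the state at that time.

**Proposition 5.2.** *With the sample size of Theorem 4.1, all Fourier coefficients of all the rates can be estimated within $\varepsilon$ with probability at least $1-\delta$.*

## 6 Discussion

We have shown that Lindbladians of bounded degree can be learned with any prescribed minimum evolution time, at the optimal rate in the number of qubits and the accuracy. We have also shown that no protocol makes the cost polynomial, or even singly exponential, in that time uniformly in the system size. The ability to interrupt the dynamics quickly thus affects the cost of learning, but is not necessary for it.

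Our bounds do not match when $1\ll\tau\ll n$. There the dependence on $\tau$ lies between $e^{c\tau^2}$ and $\exp(e^{C\tau})$, and we do not know which end is closer to the truth. The filter is designed for the worst case, and its constants are too large for direct practical use. Since $G$ is observable, a smaller weight function could instead be selected and checked on data. Finally, we have not treated the long-range interactions that short-time methods allow (Lewis et al., 2026).

## A Proofs

We write $\mathcal D_i(\rho)=(Z_i\rho Z_i-\rho)/2$ for dephasing of qubit $i$. It has diamond norm at most $1$, and $e^{t\gamma\mathcal D_i}$ multiplies the off-diagonal blocks of that qubit by $e^{-\gamma t}$.

### A.1 Proof of Results in Section 2

**Proof of Lemma 2.3.** We have $\mathcal L_S^\dagger Q=0$ unless $S$ meets the support of $Q$, which leaves at most $kd$ terms. Each remaining term has norm at most $1$ and is a combination of the at most $4^k$ strings that agree with $Q$ outside $S$. These strings have weight at most $2k$, and their coefficients have modulus at most $1$. ∎

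**Proof of Lemma 2.4.** Part (i) follows from $e^{-i\pi Z}=-I$ and $2\pi/h\le1$.

For (ii), take $\mathcal L=\gamma\mathcal D_1$ with $\gamma\in(0,1]$. The functions $F_j(z)=\int e^{-tz}d\mu_j(t)$ then satisfy $F_j(\gamma)\to-\gamma$. If the total variations had a bounded subsequence, the corresponding $F_j$ would be uniformly bounded and analytic on $\operatorname{Re}z>0$. By Montel's theorem, they would have a bounded analytic limit point. It equals $-z$ on $(0,1]$, and hence on the whole half-plane, which contradicts boundedness. ∎

### A.2 Proof of Results in Section 3

**Proof of Lemma 3.2.** Put $\eta=1/(32s)$. We first give two choices of $q(u,z)=\sum_{j=0}^Kq_j(u)z^j$, with entire coefficients $q_j$ that are real on the real line, such that

$$
\|q(u,\mathcal L^\dagger)e^{u\mathcal L^\dagger}P-P\|\le\eta\qquad\text{for all }u\in[\tau,2\tau],\ P\in\mathcal P.
\tag{5}
$$

We then turn either choice into a filter. Let $U$ be the set of complex numbers within distance $\tau$ of $[\tau,2\tau]$. Every $v\in U$ has $\operatorname{Re}v\ge0$ and $|v|\le3\tau$.

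*Step 1: a bound at complex times.* Expand $(\mathcal L^\dagger)^rP$ into products of local terms. After $l$ applications, each summand is supported on at most $(l+2)k$ qubits, so at most $dk(l+2)$ terms can act on it next. Hence $\|(\mathcal L^\dagger)^rP\|\le(dk)^r(r+1)!$. For $|z|\le1/(2dk)$, this gives $\|e^{z\mathcal L^\dagger}P\|\le\sum_{r\ge0}(r+1)2^{-r}=4$. Composing with the contractions $e^{t\mathcal L^\dagger}$, $t\ge0$, we obtain

$$
\|e^{z\mathcal L^\dagger}P\|\le4\qquad\text{whenever }\operatorname{dist}(z,[0,\infty))\le1/(2dk).
\tag{6}
$$

*Step 2: a choice independent of $n$.* Let $\kappa=4dk$ and fix $u\in[\tau,2\tau]$. For $|\zeta|<1$, put $z(\zeta)=u+\kappa^{-1}\log(1-\zeta)$ and

$$
F(\zeta)=e^{z(\zeta)\mathcal L^\dagger}P=\sum_{r\ge0}(-\zeta)^r\binom{\mathcal L^\dagger/\kappa}{r}e^{u\mathcal L^\dagger}P .
$$

On the disc $|\zeta|\le\varrho:=1-e^{-\kappa u}/2$, we have $\operatorname{Re}z\ge-\kappa^{-1}\log2$ and $|\operatorname{Im}z|\le\pi/(2\kappa)$. Thus $z$ is within $2/\kappa$ of $[0,\infty)$, and $\|F\|\le4$ by (6). By Cauchy's estimate, the $r$th Taylor coefficient has norm at most $4\varrho^{-r}$.

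At $\zeta_0=1-e^{-\kappa u}$, we have $F(\zeta_0)=P$. Moreover, $\zeta_0/\varrho\le1-\alpha$ with $\alpha=e^{-2\kappa\tau}/2$. Truncating the series at degree $K$ therefore incurs error at most $4e^{-\alpha K}/\alpha$. So (5) holds for

$$
q(u,z)=\sum_{r=0}^K(e^{-\kappa u}-1)^r\binom{z/\kappa}{r},\qquad K=\Big\lceil\alpha^{-1}\log\frac4{\alpha\eta}\Big\rceil\le e^{C\tau}.
$$

The absolute values of the coefficients of $\binom{z/\kappa}{r}$ sum to $\prod_{l<r}(\kappa^{-1}+l)/r!\le1$. Also $|e^{-\kappa v}-1|\le2$ on $U$. Hence $|q_j|\le2^{K+1}$ on $U$.

*Step 3: a choice for small systems.* There are at most $dn$ terms, so $\mathcal L^\dagger$ has norm at most $dn$. Take

$$
q(u,z)=\sum_{j=0}^K\frac{(-uz)^j}{j!},\qquad K=\lceil11\tau dn+\log_2(1/\eta)\rceil .
$$

By contractivity, the left side of (5) is at most $\sum_{j>K}(2\tau dn)^j/j!\le\sum_{j>K}2^{-j}\le\eta$. For this choice, $|q_j|\le(3\tau)^j/j!$ on $U$.

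*Step 4: the filter.* Let $\beta(u)$ be proportional to $[(u-\tau)(2\tau-u)/\tau^2]^{K+1}$, normalized so that $\mathbb E\beta(t)=1$. The bracket is at least $3/16$ on the middle half of $[\tau,2\tau]$, and has modulus at most $4$ on $U$. Thus $|\beta|\le2\cdot22^{K+1}$ on $U$. Define

$$
w(u)=\sum_{j=0}^K\Big(-\frac d{du}\Big)^j\big[\beta(u)q_j(u)\big].
$$

The derivatives of $\beta$ of order at most $K$ vanish at both endpoints. Hence $w$ vanishes there, and integration by parts gives

$$
\Phi=\mathbb E\big[\beta(t)\,q(t,\mathcal L^\dagger)e^{t\mathcal L^\dagger}\big].
$$

Since $\beta\ge0$ and $\mathbb E\beta(t)=1$, (5) implies $\|\Phi(P)-P\|\le\eta$. Cauchy's estimate on circles of radius $\tau\ge1$ gives

$$
|w|+|w'|\le4\cdot22^{K+1}\sum_{j=0}^K(j+1)!\,\tau^{-j}\sup_U|q_j| .
$$

This is $e^{O(K\log K)}\le\exp(e^{C\tau})$ for the choice in Step 2, and $e^{O(K)}\le e^{Cn\tau}$ for the choice in Step 3. We use the choice with the smaller bound. ∎

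**Proof of Lemma 3.3.** By (2), $G_{PQ}=\langle P,\Phi Q\rangle$, so $|G_{PQ}-\mathbf 1\{P=Q\}|\le\|\Phi Q-Q\|\le1/(32s)$. Since $w$ vanishes at the endpoints, $-\mathbb E[w'(t)e^{t\mathcal L^\dagger}]=\Phi\mathcal L^\dagger$. Lemma 2.3 then gives

$$
B_{PQ}=\langle P,\Phi\mathcal L^\dagger Q\rangle=\sum_{R\in\mathcal P}G_{PR}\Theta_{RQ}.\qquad ∎
$$

**Proof of Lemma 3.4.** We have

$$
\langle R,\mathcal L^\dagger(QRP)\rangle=\sum_{P',Q'}\chi_{P'Q'}\,2^{-n}\operatorname{tr}(Q\,RPP'R\,Q').
$$

The average of $RPP'R$ over strings $R$ supported in $S$ is zero unless $P'$ agrees with $P$ on $S$. In that case $P'=PE$ with $E$ supported outside $S$, and the average is $E$. Finally, $2^{-n}\operatorname{tr}(QEQ')=\mathbf 1\{Q'=QE\}$. ∎

**Proof of Theorem 3.5.** We use the following fact twice. If $|z-\theta|\le\lambda$, then $|\mathcal T_\lambda(z)-\theta|\le2\lambda$, and $\mathcal T_\lambda(z)=0$ when $\theta=0$.

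We claim that after $r$ corrections, $\widehat\Theta$ vanishes wherever $\Theta$ does, and

$$
|\widehat\Theta-\Theta|_{\max}\le e_r:=4\xi+8s4^{-r}.
$$

This holds for $r=0$ by Lemma 2.3. If it holds for $r$, each column of $\widehat\Theta-\Theta$ has $\ell_1$ norm at most $se_r$. The argument of the next thresholding differs from $\Theta$ by

$$
(I-\widehat G)(\widehat\Theta-\Theta)+(\widehat B-\widehat G\Theta),
$$

whose entries have modulus at most $e_r/8+\xi\le2\xi+s4^{-r}$. The fact above gives the claim for $r+1$. At termination, $|\widehat\Theta-\Theta|_{\max}\le5\xi$, and so $|\widehat\psi_{PQ}-\psi_{PQ}|\le5\xi$.

Now put $\lambda_j=5\xi(3s)^{k-j}$. We show by downward induction on $j=|S(P,Q)|$ that $|\widehat\chi_{PQ}-\chi_{PQ}|\le2\lambda_j$, and that zero coefficients are estimated as zero. Both $\chi$ and $\widehat\chi$ vanish for $j>k$. For $j=k$, Lemma 3.4 gives $\psi_{PQ}=\chi_{PQ}$, and the claim follows.

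Let $1\le j<k$. A nonzero $\chi_{PE,QE}$ requires a set in $\mathcal S$ containing both $S(P,Q)$ and the support of $E$. There are at most $d4^k\le s$ such strings $E$. By Lemma 3.4 and the induction hypothesis, the error before thresholding is at most $5\xi+2s\lambda_{j+1}\le\lambda_j$. This completes the induction, and $2\lambda_j\le\varepsilon$ for all $j$. ∎

### A.3 Proof of Results in Section 4

**Proof of Theorem 4.1.** Each entry of $\widehat G$ and $\widehat B$ averages $N$ independent variables bounded by $81^kM$. There are at most $2(3n+1)^{4k}$ entries. By Hoeffding's inequality and a union bound, $N\ge CM^2\varepsilon^{-2}\log(n/\delta)$ puts all of them within $\xi/(2s)$ of their means, with probability at least $1-\delta$.

On this event, $|G-I|_{\max}\le1/(16s)$ and $\xi\le1/8$ give $|\widehat G-I|_{\max}\le1/(8s)$. Also, $B=G\Theta$ and Lemma 2.3 give

$$
|\widehat B-\widehat G\Theta|_{\max}\le(1+s)\,\xi/(2s)\le\xi .
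$$

Theorem 3.5 and Lemma 3.2 finish the proof. The operation count follows from the sizes of the matrices and the $O(\log(s/\xi))$ correction steps. ∎

**Proof of Proposition 4.2.**

*Step 1: locality.* A product of two fermionic operators at positions $p<p'$ acts only on qubits $p,\ldots,p'$. Thus each $J_j$ acts on two qubits, and each $T_j$ on at most three. The middle term $T_{m/2}$ acts on qubits $m$ and $m+1$, so its controlled version acts on three. Each qubit meets at most two Hamiltonian terms and one jump.

Since $\|T_j\|\le1/2$ and $\|J_j\|^2\le2$, each term of the Lindbladian defined by (4) has diamond norm at most $4$. Hence $\mathcal L^*$ satisfies Assumption 2.1.

*Step 2: the jump representation.* Put $u=t/4$ and $F=iH+\frac12\sum_jJ_j^\dagger J_j$. A record $\omega$ consists of a number of jumps $r=r(\omega)$, times $0<t_1<\cdots<t_r<u$, and labels $j_1,\ldots,j_r$. The Dyson expansion gives

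$$
e^{t\mathcal L^*}(\rho)=\int W(\omega)\rho W(\omega)^\dagger d\omega,\qquad
W(\omega)=e^{-(u-t_r)F}J_{j_r}\cdots e^{-(t_2-t_1)F}J_{j_1}e^{-t_1F},
$$

where the integral includes the sums over $r$ and the labels. Trace preservation gives $\int W^\dagger W\,d\omega=I$.

All factors commute with $Z_0$. Write $F_\sigma$ and $W_\sigma$ for the blocks in which qubit $0$ has value $\sigma$. The two assertions to be proved are

$$
W_0(\omega)=0\ \text{ if }r(\omega)>m,\qquad
\|\Pi_t\|\le e^{17m^2-mt/16},\ \text{ where }\Pi_t=\int_{r(\omega)\le m}W_1^\dagger W_1\,d\omega .
\tag{7}
$$

*Step 3: the cut wire.* The operator $\sum_{j\le m/2}a_ja_j^\dagger+\sum_{j>m/2}a_j^\dagger a_j$ counts holes on the left and particles on the right. Its spectrum lies in $\{0,\ldots,m\}$. It commutes with $F_0$, because the middle bond is absent, and every jump lowers it by one. This proves the first part of (7).

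*Step 4: the connected wire.* Since $\sum_{j\le m/2}|g_j|=m/4$, we have

$$
F_1=\frac m4+\sum_{j,l}A_{jl}\,a_j^\dagger a_l,
$$

where $A$ is tridiagonal with $A_{jj}=g_j$ and $A_{j,j+1}=A_{j+1,j}=ih_j$.

Consider the operator $\sum_{p=1}^{m-1}(Z_p+iX_p)$ on a separate system of $m-1$ qubits. Restrict it to the symmetric subspace, with $j$th basis vector the normalized sum of the strings having $j-1$ zeros. Its diagonal entries are $2j-m-1$ and its off-diagonal entries are $i\sqrt{j(m-j)}$, so its matrix is $mA$. The summands commute, have norm $2$, and square to zero. Therefore $A^m=0$ and $\|A\|\le2$.

For $x\ge0$, we have $\sum_{r\le m}x^r/r!\le40^me^{x/40}$. Consequently,

$$
\Lambda:=\max_{|v|\le u}\|e^{vA}\|\le\sum_{r<m}\frac{(2u)^r}{r!}\le40^me^{u/20}.
$$

On the sector with $p$ particles in the wire, $e^{-uF_1}$ acts as $e^{-mu/4}$ times the $p$th exterior power of $e^{-uA}$, and as the identity on the auxiliary modes. Since $\Lambda\ge1$ and $p\le m$,

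$$
\|e^{-uF_1}\|\le e^{-mu/4}\Lambda^m .
$$

The anticommutation relations show that $b_j$ commutes with $F_1$, and that

$$
e^{vF_1}a_je^{-vF_1}=\sum_l(e^{-vA})_{jl}\,a_l,\qquad e^{vF_1}a_j^\dagger e^{-vF_1}=\sum_l(e^{vA})_{lj}\,a_l^\dagger .
$$

The norm of a linear combination of the $a_l$, or of the $a_l^\dagger$, is the Euclidean norm of its coefficients. Hence $J_j(v):=e^{vF_1}J_je^{-vF_1}$ has norm at most $\sqrt2\Lambda$ for $0\le v\le u$.

Now $W_1=e^{-uF_1}J_{j_r}(t_r)\cdots J_{j_1}(t_1)$. For $r\le m$, this gives $\|W_1\|^2\le e^{-mu/2}\,2^r\Lambda^{4m}$. The records with $r$ jumps have total measure $(mu)^r/r!$. Thus

$$
\|\Pi_t\|\le e^{-mu/2}\Lambda^{4m}\sum_{r\le m}\frac{(2mu)^r}{r!}
\le40^{4m^2+m}\exp\Big(-\frac{mu}2+\frac{mu}5+\frac{mu}{20}\Big)\le e^{17m^2-mu/4}.
$$

Substituting $u=t/4$ proves the second part of (7). ∎

**Proof of Theorem 4.3.**

*The logarithmic term.* Let $\mathcal L^{(0)}=\frac12\sum_{i=1}^n\mathcal D_i$ and $\mathcal L^{(j)}=\mathcal L^{(0)}+6\varepsilon\mathcal D_j$ for $j=1,\ldots,n$. The extra term raises $\chi_{Z_jZ_j}$ by $3\varepsilon$, so an $\varepsilon$-accurate estimate identifies $j$.

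Each call applies $Z_i$ independently to each qubit with probability $(1-e^{-\gamma_it})/2$, where $\gamma_i$ is its dephasing rate. Reveal these choices to the protocol, and include them in its classical transcript. Given the transcript so far, the quantum state does not depend on $j$.

By the chain rule, only the choice on qubit $j$ contributes to the Kullback–Leibler divergence between the transcripts under $\mathcal L^{(j)}$ and $\mathcal L^{(0)}$. Bounding it by the chi-square divergence, the contribution of a call of length $t$ is at most

$$
\frac{e^{-t}(1-e^{-6\varepsilon t})^2}{1-e^{-t}}\le\frac{36\varepsilon^2t^2}{e^t-1}\le72\varepsilon^2 .
$$

For uniform $j$, its mutual information with the transcript is therefore at most $72N\varepsilon^2$. Fano's inequality gives $72N\varepsilon^2\ge\frac23\log n-\log2\ge\frac15\log n$.

*The exponential term.* If $\tau<1088$, this term is bounded by a constant and follows from the first part. Otherwise, let $m$ be the largest even integer not exceeding $\min\{\tau/544,(n-1)/2\}$. Then $m\ge2$ and $m\ge c\min\{\tau,n\}$. By (7),

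$$
\|\Pi_t\|\le e^{-m\tau/32}\qquad\text{for all }t\ge\tau .
$$

Consider $\mathcal L_\gamma=\mathcal L^*+\gamma\mathcal D_0$, acting trivially on any remaining qubits, for the two values $\gamma_1=1/2$ and $\gamma_2=1/2+6\varepsilon$. Both generators satisfy Assumption 2.1, and an $\varepsilon$-accurate estimate distinguishes them. We track the overlap of suitably chosen purifications, a standard method in query complexity and metrology (Ambainis, 2002; Demkowicz-Dobrzański and Maccone, 2014).

Fix $t\ge\tau$, and define $\phi_\gamma\in[0,\pi/2]$ by $\cos\phi_\gamma=e^{-\gamma t}$. Let the environment consist of the square-integrable functions on records and one extra qubit. Define an isometry $V_\gamma$ that maps $|\sigma\rangle|v\rangle$ to the function

$$
\omega\mapsto|\sigma\rangle\otimes W_\sigma(\omega)|v\rangle\otimes|e_\gamma(\sigma,\omega)\rangle,
$$

where

$$
|e_\gamma(\sigma,\omega)\rangle=\begin{cases}\cos\phi_\gamma|0\rangle+\sin\phi_\gamma|1\rangle,&\sigma=1\text{ and }r(\omega)\le m,\\ |0\rangle,&\text{otherwise.}\end{cases}
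$$

After the environment is traced out, the diagonal blocks of qubit $0$ evolve by $e^{t\mathcal L^*}$. By (7), only records with $r\le m$ contribute to the off-diagonal blocks, which therefore acquire the additional factor $e^{-\gamma t}$. Since $\mathcal D_0$ commutes with $\mathcal L^*$, the isometry $V_\gamma$ implements $e^{t\mathcal L_\gamma}$. Moreover,

$$
V_{\gamma_1}^\dagger V_{\gamma_2}=I-\big(1-\cos(\phi_{\gamma_1}-\phi_{\gamma_2})\big)\,|1\rangle\langle1|_0\otimes\Pi_t .
$$

For $\gamma\ge1/2$, we have $d\phi_\gamma/d\gamma=t/\sqrt{e^{2\gamma t}-1}\le\sqrt2$. Hence, uniformly in $t\ge\tau$,

$$
\|V_{\gamma_1}^\dagger V_{\gamma_2}-I\|\le36\,\varepsilon^2e^{-m\tau/32}.
\tag{8}
$$

Fix the classical randomness of the protocol so that its success probability, averaged over the two generators, is at least $2/3$. Purify its operations and defer its measurements. Each call becomes an application of $V_\gamma$, controlled by a register that determines $t$. The bound (8) also holds for these controlled isometries.

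The overlap of the two purified states starts at $1$. Operations between calls preserve it, and each call changes it by at most the right side of (8). Success requires the final states to have trace distance at least $1/3$, so their overlap has modulus at most $\sqrt{8/9}<1-1/18$. Therefore

$$
N\ge\frac{e^{m\tau/32}}{648\,\varepsilon^2}.
$$

Averaging the two lower bounds proves the theorem. ∎

### A.4 Proof of Results in Section 5

**Proof of Proposition 5.1.** Let $\mathcal N$ be the product of the preparation channels. Equation (2) becomes $\mathbb E[x_Py_Q\mid t]=\langle P,\mathcal N^\dagger e^{t\mathcal L^\dagger}Q\rangle$. Thus $G_{PQ}=\langle P,\mathcal N^\dagger\Phi Q\rangle$, and $B=G\Theta$ as before. The map $\mathcal N^\dagger$ is a contraction, and at most $2k$ of its factors act nontrivially on $Q\in\mathcal P$. Hence

$$
\|\mathcal N^\dagger\Phi Q-Q\|\le\|\Phi Q-Q\|+\|\mathcal N^\dagger Q-Q\|\le\frac1{32s}+\frac{2k}{64ks}=\frac1{16s}.
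$$

The proof of Theorem 4.1 uses only this bound and $B=G\Theta$. ∎

**Proof of Proposition 5.2.** Replace Pauli strings by parity functions, the operator norm by the supremum norm, and $\langle\cdot,\cdot\rangle$ by the inner product under the uniform distribution. Let $x_P$ and $y_Q$ be the parities of the initial and final states. Then (2) holds with

$$
\mathcal L^\dagger f(x)=\sum_ir_i(x)\big(f(x^{\oplus i})-f(x)\big),
$$

where $x^{\oplus i}$ is $x$ with coordinate $i$ flipped.

The $i$th term has norm at most $1$, annihilates functions that do not depend on $x_i$, and adds at most $k$ relevant coordinates. It maps a parity $Q$ containing $i$ to $-2r_iQ$. The semigroup is a contraction. Hence Lemmas 2.3, 3.2 and 3.3, the analysis of the correction step, and the concentration argument all apply unchanged. Finally, $\mathcal L^\dagger x_i=-2x_ir_i$, so the columns of $\Theta$ indexed by single coordinates give the Fourier coefficients of the rates. ∎
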